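\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\rp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\cb}{\mathrm{cost}_{\mathrm b}}
\newcommand{\cu}{\mathrm{cost}_{\mathrm u}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ent}{ent}

\title{The cost of posterior estimation: matching bounds for Lipschitz potentials in infinite dimensions}
\author{Claude}
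\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior expectations in function space can be estimated without bias, with finite variance and at finite expected cost. We determine how large this cost must be when the potential is $L$-Lipschitz. For a general prior on a metric space, the number of evaluations needed by the best algorithm, adaptive or not and biased or not, is governed by the R\'enyi capacity of the class of posteriors. For every Gaussian prior on a separable Banach space, we identify the logarithm of the optimal cost, up to universal constants, in terms of the metric entropy of the Cameron--Martin ball. If the prior covariance has eigenvalues $j^{-2a}$, the cost is $\exp(\Theta(L^{2/(2a+1)}))$ for biased estimation, unbiased estimation and exact simulation alike, whereas estimators built from pCN chains need $\exp(cL^2)$ steps. For exponentially decaying eigenvalues we also find the constant in the exponent. In Hilbert space the exponential cost need only be paid once: beyond it, an unbiased estimator attains, per evaluation, essentially the efficiency of independent draws from the posterior.
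\end{abstract}

\section{Introduction}

A posterior distribution on a function space is usually specified through its density with respect to the prior,
\begin{equation}\label{eq:post}
\frac{d\mu}{d\mu_0}(x)\propto\exp(-g(x)).
\end{equation}
The potential $g$ is expensive to evaluate, and often little is known about it beyond a continuity estimate. For Gaussian $\mu_0$ and a broad class of Lipschitz $g$, Agapiou, Roberts and Vollmer \cite{ARV} coupled preconditioned Crank--Nicolson (pCN) chains across times and dimensions, and obtained unbiased estimators of $\E_\mu[f]$ with finite variance and finite expected computing time. They argued that exact methods need not be much dearer than biased ones, and left the optimisation of their procedures open.

Once the variance and the expected time are known to be finite, the whole difficulty of the problem lies in their size. The Lipschitz constant $L$ of $g$ grows as the data become more informative. One would like to know how the optimal cost grows with $L$, which feature of the prior decides this, how much of the cost is due to unbiasedness, and whether Markov chains are the right tool. We answer these questions, in the worst case over $L$-Lipschitz potentials, in four settings.
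\begin{itemize}
\item For a general prior, the optimal cost is bounded above and below in terms of a single quantity $R(L)$. The upper bound comes from an unbiased, non-adaptive importance sampler, and the lower bound holds for all algorithms (section \ref{sec:gen}).
\item For a Gaussian prior on a Banach space, with Cameron--Martin unit ball $\HH_1$, the logarithm of the optimal cost is, up to universal constants,
\begin{equation}\label{eq:En}
\En(L)=\inf_{\varepsilon>0}\big\{\ent(\HH_1,\|\cdot\|,\varepsilon)+L^2\varepsilon^2\big\},
\end{equation}
where $\ent$ denotes metric entropy. No regularity of the prior or the norm is assumed (section \ref{sec:ban}).
\item In Hilbert space we obtain sharp exponents and an exact sampler. We also show that, after a single exponential outlay, each evaluation of $g$ is worth essentially one independent draw from $\mu$ (section \ref{sec:hil}).
\item In the computational model of \cite{ARV}, where only finite-dimensional evaluations are possible, an explicit unbiased estimator attains the optimal time $\exp(\Theta(L^{2/(2a+1)}))$ (section \ref{sec:fin}). Estimators based on pCN need $\exp(cL^2)$ (section \ref{sec:pcn}).
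\end{itemize}

\subsection{Overview of existing results}

The removal of bias by a randomly truncated telescoping sum is due, in the form we use, to McLeish \cite{McL} and to Rhee and Glynn \cite{RG}. The construction in \cite{ARV} combines it with the dimension-independent contraction of pCN proved in \cite{HSV}, whose rate is not explicit. Later unbiased estimators approach the efficiency of the ergodic average \cite{JOA,Kah}. The benchmark in those works is a given Markov chain, which can itself be exponentially slow \cite{BMNW}. The sample size of importance sampling for a given target and proposal is studied in \cite{APSS,CD}. The complexity of integrating Lipschitz functionals against a known Gaussian measure is studied in \cite{CDMR}.

Three lines of work on optimal algorithms for unknown densities are closest to ours. Math\'e and Novak \cite{MN} showed that importance sampling from $\mu_0$ is optimal when only the oscillation of $g$ is constrained. Under a Lipschitz constraint their lower bound, which concerns log-concave targets, applies to non-adaptive methods only. For non-log-concave sampling in $\R^d$ there are bounds exponential in $d$ \cite{GLR,HB}, and He and Zhang \cite{HZ} found the order of the exponent under smoothness and moment conditions. Such bounds degenerate as $d\to\infty$. Most recently, the preprint \cite{Tilt} determined the optimal dependence on $L$ of the cost of exact sampling from an $L$-Lipschitz tilt of a Gaussian measure on $\R^d$, with $d$ arbitrary. A bound that covers the standard Gaussian in every dimension cannot be smaller than $\exp(cL^2)$; see Example \ref{ex:ban}. Our bounds match for each individual Gaussian prior and norm, and the exponent is $o(L^2)$ for every fixed prior.

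We use several known ideas. Lemma \ref{lem:dual} is the equality of R\'enyi radius and capacity \cite{Sib,Nak}. Hiding a bump in the potential is the standard route to lower bounds, and \cite{HZ} places the bumps on a plateau. We build the plateau from a capacity-achieving mixture and the bumps by random coding, which needs no geometry. Functionals of the form \eqref{eq:En} describe minimax redundancy in information theory \cite{YB,Mou}. Approximating a Gibbs measure by a mixture indexed by its possible gradients is the theme of \cite{Eld,Aus}. Our upper bound for Gaussian priors combines F\"ollmer's drift \cite{Fol} with the duality of metric entropy \cite{AMS}.

\subsection{Notation}

We write $\|Y\|_r=(\E|Y|^r)^{1/r}$ for a random variable $Y$. The logarithm of the least number of closed $\varepsilon$-balls needed to cover $A$ is $\ent(A,\|\cdot\|,\varepsilon)$. The positive constants $c,C$ may change from line to line, and are universal unless we say otherwise. The relations $u\asymp v$ and $u=\Theta(v)$ mean that $u/v$ is eventually bounded away from $0$ and $\infty$, and $u\sim v$ means $u/v\to1$.

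\subsection{Organisation of the paper}

Sections \ref{sec:gen}--\ref{sec:fin} treat the four settings in turn. Section \ref{sec:pcn} makes the comparison with pCN, and section \ref{sec:con} records what remains open. The proofs are collected in section \ref{sec:proofs}, and two auxiliary lemmas on Gaussian measures are proved in section \ref{sec:app}.

\section{Optimal estimation for general priors}\label{sec:gen}

\subsection{Setup}

Let $(\X,d)$ be a complete separable metric space. Let $\mu_0$ be a Borel probability measure such that $e^h$ is integrable for every Lipschitz $h$. We wish to estimate $\E_\mu[f]$, where $\mu$ is given by \eqref{eq:post}, $g$ is $L$-Lipschitz, and $f$ is measurable with $|f|\le1$.

An algorithm knows $\mu_0$ and $L$. It learns about $f$ and $g$ through \emph{evaluations}, each returning $f(x)$ and $g(x)$ at a point $x$. The points, the decision to stop and the output may depend measurably on earlier answers and on auxiliary randomness. The cost of the algorithm is the supremum over $(f,g)$ of the expected number of evaluations. We write $\cb(L)$ for the infimum of the cost over algorithms whose mean square error is at most $1/16$ for every $(f,g)$. We write $\cu(L)$ for the same infimum over algorithms that are also unbiased for every $(f,g)$.

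Let $\M_L$ be the set of probability densities $p$ with respect to $\mu_0$ such that $\log p$ is $L$-Lipschitz. Put
\begin{equation}\label{eq:R}
R(L)=\inf_Q\ \sup_{p\in\M_L}\Big(\int p^4Q^{-3}\,d\mu_0\Big)^{1/3}\in[1,\infty],
\end{equation}
where $Q$ ranges over all probability densities. Thus $\log R(L)$ is the radius of the class of posteriors in R\'enyi divergence of order four.

Given a proposal $q=Q\mu_0$ and a sample $X_1,\dots,X_s$ from it, the self-normalised importance sampling estimate is
\[
Y=\frac{\sum_l w(X_l)f(X_l)}{\sum_l w(X_l)},\qquad w=e^{-g}/Q.
\]
We remove its bias using antithetic differences, as in \cite{BG,SC}.

\begin{alg}[Unbiased importance sampling]\label{alg:is}
Fix $q$, an integer $n\ge1$ and $\delta\in(0,1]$.
\begin{enumerate}
\item Draw $N\ge0$ with $\rp(N\ge i)=\delta2^{-3i/2}$ for $i\ge1$.
\item Let $\Delta_0$ be the value of $Y$ on $n$ independent draws from $q$.
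\item For $1\le i\le N$, take $2^in$ fresh draws and set $\Delta_i=Y-\frac12(Y'+Y'')$. Here $Y$ uses all the draws, and $Y'$ and $Y''$ use the two halves.
\item Return $Z=\sum_{i=0}^N\Delta_i/\rp(N\ge i)$.
\end{enumerate}
\end{alg}

\subsection{Main results}

\begin{thm}\label{thm:gen}
There are universal constants $c,C$ such that, for every prior as above, every $L>0$ and every integer $k\ge2$,
\[
c\,R\Big(\frac{L}{8k+1}\Big)^{1-1/k}\le\cb(L)\le\cu(L)\le C\,R(L).
\]
The upper bound is attained by Algorithm \ref{alg:is}. If $R(L/(8k+1))\ge C$, the lower bound remains valid under all of the following concessions: $f$ is a suitable $L$-Lipschitz function known in advance, $g$ is bounded, and an evaluation at $x$ reveals the germ of $g$ at $x$.
\end{thm}

\begin{rem}\label{rem:sample}
The lower bound covers MCMC, tempering, sequential Monte Carlo and methods that use derivatives of any order. It also applies to simulation. Averaging $f$ over 20 draws from a sampler with total variation error at most $1/20$ gives mean square error below $1/16$. Such a sampler therefore costs at least $\cb(L)/20-1$.
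\end{rem}

\section{Optimal estimation for Gaussian priors on Banach spaces}\label{sec:ban}

\subsection{Setup}

Let $\mu_0$ be a centred Gaussian measure on a separable Banach space $(\X,\|\cdot\|)$, and let $(\HH,\langle\cdot,\cdot\rangle_\HH,|\cdot|)$ be its Cameron--Martin space. We refer to \cite{Bog} for standard facts. The unit ball $\HH_1$ is compact in $\X$. Hence the quantity $\En(L)$ in \eqref{eq:En} is finite, and is $o(L^2)$ as $L\to\infty$.

\subsection{Main results}

\begin{thm}\label{thm:ban}
There are universal constants $c,C$ such that, for every centred Gaussian measure on a separable Banach space and every $L>0$,
\[
c\,e^{c\,\En(L)}\le\cb(L)\le\cu(L)\le C\,e^{C\,\En(L)}.
\]
The upper bound is attained by Algorithm \ref{alg:is}, with $q$ a finite mixture of translates of the prior that depends on neither $f$ nor $g$.
\end{thm}

In particular, $\cu(L)$ is bounded by a universal polynomial in $\cb(L)$. Allowing both bias and adaptivity gains at most a fixed power.

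\begin{example}\label{ex:ban}
\begin{enumerate}
\item If $\ent(\HH_1,\|\cdot\|,\varepsilon)\asymp\varepsilon^{-1/a}$ as $\varepsilon\to0$, then $\En(L)\asymp L^{2/(2a+1)}$. By \cite{BS}, this holds with $a=s/d$ when $\HH$ is the Sobolev space $H^s([0,1]^d)$, $s>d/2$, and $\|\cdot\|$ is the uniform norm or an $L^p$ norm. This covers Mat\'ern priors. For Wiener measure with the uniform norm, $a=1$ and the optimal cost is $\exp(\Theta(L^{2/3}))$.
\item For the standard Gaussian on Euclidean $\R^d$, volume estimates give $\En(L)\asymp d\log(1+L^2/d)$, uniformly in $d$ and $L$.
\item If $\dim\HH\ge d$, a volume estimate gives $\En(L)\ge d\log L-O(1)$. It follows that the optimal cost is polynomial in $L$ if and only if the prior is finite-dimensional.
\end{enumerate}
\end{example}

\section{Optimal estimation for Gaussian priors on Hilbert spaces}\label{sec:hil}

\subsection{Setup}

Let $\X$ be a separable Hilbert space and $\mu_0=\mathcal N(0,\C)$. We assume that $\C$ has an orthonormal basis of eigenvectors $e_j$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Let $\Pi_j$ be the projection onto $\X_j=\mathrm{span}\{e_1,\dots,e_j\}$. For $\tau>0$ define
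\begin{equation}\label{eq:M}
q_\tau=\mathcal N(0,\C+\C^2/\tau),\qquad M=M_\tau(L)=e^{\tau L^2/2}\det(I+\C/\tau).
\end{equation}

\subsection{Main results}

\begin{prop}\label{prop:hil}
For every $L$-Lipschitz potential we have $d\mu/dq_\tau\le M$. Moreover, for every positive integer $J\le\dim\X$,
\[
\prod_{j=1}^J\frac{L^2\lambda_j}{45J}\le R(L)\le M.
\]
\end{prop}

\begin{rem}
The passage from the independence sampler to pCN in \cite{ARV} is motivated by a loss of uniform ergodicity. By Proposition \ref{prop:hil} and \cite{MT}, the independence sampler with proposal $q_\tau$ is uniformly ergodic, at rate $1-1/M$, for all $L$-Lipschitz potentials at once.
\end{rem}

\begin{thm}\label{thm:rates}
As $L\to\infty$, the following hold for both $\mathrm{cost}=\cb$ and $\mathrm{cost}=\cu$.
\begin{enumerate}
\item[i.] If $\lambda_j\asymp j^{-2a}$ with $a>\frac12$, and $\tau=L^{-4a/(2a+1)}$, then
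$\log\mathrm{cost}(L)\asymp\log M\asymp L^{2/(2a+1)}$.
\item[ii.] If $\log(1/\lambda_j)\sim\kappa j^b$ with $\kappa,b>0$, then
\[
\log\mathrm{cost}(L)\sim\log\det(I+L^2\C)\sim\frac b{b+1}\,\kappa^{-1/b}(2\log L)^{1+1/b}.
\]
\item[iii.] If $\dim\X=d<\infty$, then $\mathrm{cost}(L)=L^{2d+o(1)}$.
\end{enumerate}
\end{thm}

By the next result and Remark \ref{rem:sample}, the cost of exact simulation has an exponent of the same order in all three cases.

\begin{thm}\label{thm:exact}
For every $\tau>0$, an exact draw from $\mu$ can be generated with an expected number of at most $2M^{23}$ evaluations of $g$.
\end{thm}

Averaging independent copies of Algorithm \ref{alg:is} multiplies the exponential cost by $\varepsilon^{-2}$, where $\varepsilon$ is the desired error. The last result of this section shows that the two costs can instead be added.

\begin{thm}\label{thm:once}
For every $\eta>0$ there is a constant $C_\eta$, depending on $\eta$ only, with the following property. For every $\C$, $L$, $\tau$ and every $n\ge(2M)^{C_\eta}$, there is an algorithm of cost at most $n$ whose output satisfies, for all $(f,g)$,
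\[
\E Z=\E_\mu[f],\qquad\var(Z)\le\frac{\var_\mu(f)+\eta}{n}.
\]
\end{thm}

\begin{rem}
For $\lambda_j\asymp j^{-2a}$ and large $L$ the picture is therefore as follows. With a budget below $\exp(cL^{2/(2a+1)})$, no method achieves error $1/4$ on the whole class. With a budget above $\exp(CL^{2/(2a+1)})$, the MSE-work product considered in \cite{ARV}, with work measured in evaluations, is within $\eta$ of that of independent sampling from $\mu$. Here $c$ depends on the prior, and $C$ on the prior and $\eta$. The algorithm learns its proposal, as in adaptive importance sampling \cite{DP}, but the guarantee is non-asymptotic and uniform over $\M_L$. It uses projections onto a convex set of functions. These need no evaluations, but we do not claim that they are cheap.
\end{rem}

\section{Unbiased estimation using finite-dimensional evaluations}\label{sec:fin}

\subsection{Setup}

We keep the setting of section \ref{sec:hil}, but now charge for all operations. The cost model and the condition on $a$ are those of \cite[Theorem 5.3]{ARV}.

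\begin{assumption}\label{ass:fin}
The functions $f$ and $g$ are $L$-Lipschitz, where $L\ge1$, and $|f|\le1$. They can be evaluated only on the spaces $\X_j$, and an evaluation on $\X_j$ takes time $j^\theta$, where $\theta\ge1$. Elementary operations and scalar random draws take unit time. Finally, $\lambda_j\asymp j^{-2a}$ with $a>\theta+\frac12$.
\end{assumption}

For a sample from $q_\tau$, let $Y^{(j)}$ be the weighted mean of $f\circ\Pi_j$ with weights
\[
w_j(x)=\exp\Big(-g(\Pi_jx)-\frac12\sum_{l\le j}\frac{\langle x,e_l\rangle^2}{\lambda_l+\tau}\Big).
\]
It depends only on the first $j$ coordinates of the sample.

\begin{alg}[Unbiased importance sampling across dimensions]\label{alg:fin}
Set $\tau=L^{-4a/(2a+1)}$, $n=\lceil M\rceil$ and $j_i=\lceil(2^inL^2)^{2/(2a-1)}\rceil$. Fix $\beta\in(1+\frac{2\theta}{2a-1},2)$.
\begin{enumerate}
\item Draw $N\ge0$ with $\rp(N\ge i)=2^{-\beta i}$.
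\item Let $\Delta_0$ be the value of $Y^{(j_0)}$ on $n$ draws.
\item For $1\le i\le N$, take $2^in$ fresh draws. Let $\Delta_i$ be the value of $Y^{(j_i)}$ on all of them, minus the average of the values of $Y^{(j_{i-1})}$ on the two halves.
\item Return $Z=\sum_{i=0}^N\Delta_i/\rp(N\ge i)$.
\end{enumerate}
\end{alg}

\subsection{Main results}

\begin{thm}\label{thm:fin}
Under Assumption \ref{ass:fin}, Algorithm \ref{alg:fin} is unbiased for $\E_\mu[f]$. Its variance is at most $C$ and its expected computing time is at most $\exp(CL^{2/(2a+1)})$. Conversely, for large $L$, every algorithm with mean square error at most $1/16$ on this class has worst-case expected time at least $\exp(cL^{2/(2a+1)})$, even if $g$ is required to be bounded. The constants depend only on $(\lambda_j)$, $\theta$ and $\beta$.
\end{thm}

Bounded Lipschitz potentials satisfy \cite[Assumption 5.1]{ARV}, so the lower bound holds within the class studied there.

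\section{Comparison with estimators based on the pCN algorithm}\label{sec:pcn}

From a state $x$, the pCN algorithm proposes $x'=\rho x+\sqrt{1-\rho^2}\,B$, where $\rho\in[0,1)$ and $B$ is drawn from the prior or from its projection on some $\X_j$. It accepts with probability $1\wedge e^{g(x)-g(x')}$.

By a \emph{pCN estimator} we mean a linear combination of values of $f$ along pCN chains started at a fixed point $x_0$. The number of chains, and their lengths, dimensions and parameters $\rho$, may be random but are drawn beforehand. The chains may be coupled in any way. This includes the ergodic average and the unbiased estimator of \cite[Section 5]{ARV}, with any tuning.

\begin{prop}\label{prop:pcn}
In the setting of section \ref{sec:hil}, let $L\sqrt{\lambda_1}\ge6$ and fix $x_0$. There are bounded $L$-Lipschitz functions $g$ and $f$, with $0\le f\le1$, for which every pCN estimator with mean square error at most $1/16$ takes at least $\frac12\exp(\lambda_1L^2/32)$ steps in expectation.
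\end{prop}

Thus the worst-case exponent of pCN does not benefit from the decay of the eigenvalues. For a Brownian prior it is at least of order $L^2$, while the optimal exponent is of order $L^{2/3}$. On an individual target, for instance a log-concave one, pCN can of course be far cheaper than either bound.

\section{Conclusion and future directions}\label{sec:con}

For Lipschitz potentials and Gaussian priors, the effective dimension of posterior computation is the entropy functional $\En(L)$. At the level of the exponent, nothing is lost by insisting on unbiasedness and nothing is gained by adaptivity.

Three questions remain open. We have not found the constant in the exponent for polynomially decaying eigenvalues. We do not know whether Theorem \ref{thm:once} has an analogue for general Banach norms. Nor do we know whether its learning stage can be carried out in a computing time comparable to its number of evaluations.

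\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the results in section \ref{sec:gen}}

We begin with two lemmas. The first analyses Algorithm \ref{alg:is}.

\begin{lem}\label{lem:is}
Let $W=d\mu/dq$ satisfy $\int W^4dq\le r^3$, and let $n\ge r$. Put $\bar f=f-\E_\mu[f]$ and $\sigma^2=\int W^2\bar f^2dq$. Then $\sigma^2\le4r$, and $\|\Delta_i\|_2\le Cr/(2^in)$ for $i\ge1$. Algorithm \ref{alg:is} is unbiased, uses at most $(1+3\delta)n$ evaluations in expectation, and satisfies
\[
\|Z-\E_\mu[f]\|_2\le\frac\sigma{\sqrt n}+\frac{Cr}{\sqrt\delta\,n}.
\]
\end{lem}

\begin{proof}
Jensen's inequality gives $\int W^2dq=\E_\mu[W]\le\E_\mu[W^3]^{1/3}\le r$, so $\sigma^2\le4r$. For a sample of size $s\ge r$, let $U$ and $V$ be the sample means of $W\bar f$ and $1-W$. The mean of $s$ independent copies of a centred variable $\zeta$ has fourth moment at most $3(\E\zeta^2)^2/s^2+\E\zeta^4/s^3$. Hence $\|U\|_4+\|V\|_4\le C\sqrt{r/s}$.

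The error $D=Y-\E_\mu[f]$ satisfies $|D|\le2$ and $D=U+DV$. Therefore
\begin{equation}\label{eq:lin}
\|D\|_4\le C\sqrt{r/s},\qquad\|D-U\|_2\le\|D\|_4\|V\|_4\le Cr/s.
\end{equation}
The linear terms $U$ cancel in $\Delta_i$, which gives the bound on $\|\Delta_i\|_2$. In particular $\sum_i\E|\Delta_i|<\infty$, so $\E Z=\sum_i\E\Delta_i$. This sum telescopes to $\E_\mu[f]$ by \eqref{eq:lin}.

Also $\|\Delta_0-\E_\mu[f]\|_2\le\sigma/\sqrt n+Cr/n$, and
\[
\|Z-\Delta_0\|_2\le\sum_{i\ge1}\frac{\|\Delta_i\|_2}{\rp(N\ge i)^{1/2}}\le\frac{Cr}{\sqrt\delta\,n}\sum_{i\ge1}2^{-i/4}.
\]
The expected number of evaluations is $n+\delta n\sum_{i\ge1}2^{-i/2}\le(1+3\delta)n$.
\end{proof}

For a finite family $(p_l)$ in $\M_L$ and a probability vector $\pi$, put
\[
m=\Big(\sum_l\pi_lp_l^4\Big)^{1/4},\qquad S=\int m\,d\mu_0.
\]
Note that $\log m$ is $L$-Lipschitz.

\begin{lem}\label{lem:dual}
\begin{enumerate}
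\item[i.] We always have $S^{4/3}\le R(L)$.
\item[ii.] If $p_1,\dots,p_s$ give mass at least $\frac12$ to disjoint sets $A_1,\dots,A_s$ respectively, and $\pi$ is uniform, then $S^{4/3}\ge s/3$.
\item[iii.] If $0<r<R(L)$, the family and $\pi$ can be chosen so that $S^{4/3}>r$ and $\int p_l^4m^{-3}d\mu_0=S$ for every $l$.
\end{enumerate}
\end{lem}

\begin{proof}
For any density $Q$, H\"older's inequality gives $S^4\le\int m^4Q^{-3}d\mu_0=\sum_l\pi_l\int p_l^4Q^{-3}d\mu_0$, which proves i. For ii, we have $m\ge s^{-1/4}p_l$ on $A_l$, so $S\ge s^{3/4}/2$.

For iii, associate with each $p\in\M_L$ the set
\[
D_p=\Big\{\psi\in L^2(\mu_0):\ \psi\ge0,\ \int\psi^2d\mu_0\le1,\ \int p^4\psi^{-6}d\mu_0\le r^3\Big\}.
\]
It is convex and bounded, and closed by Fatou's lemma, so it is weakly compact. Since $r<R(L)$, these sets have no common point. Hence the same is true for a finite family $(p_l)$.

Let $\pi$ maximise $S$ for this family. By concavity and monotone convergence, the one-sided derivative of $S$ at $\pi$ towards the vertex $l$ is $\frac14(\int p_l^4m^{-3}d\mu_0-S)$. Thus $\int p_l^4m^{-3}d\mu_0\le S$ for all $l$. The $\pi$-average of these integrals is $S$, so equality holds when $\pi_l>0$.

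The function $\psi=(m/S)^{1/2}$ satisfies $\int p_l^4\psi^{-6}d\mu_0\le S^4$ for every $l$. It does not belong to every $D_{p_l}$, so $S^4>r^3$. Finally, discard the members with $\pi_l=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
For the upper bound, choose $Q$ for which the supremum in \eqref{eq:R} is at most $r=2R(L)$. Then apply Lemma \ref{lem:is} with $\delta=1$ and $n=\lceil Cr\rceil$.

For the lower bound, the inputs $f\equiv\pm1$ show that $\cb(L)\ge15/16$. Put $L'=L/(8k+1)$. Suppose that $16\le r<R(L')$, and that the integer $n\ge1$ satisfies
\begin{equation}\label{eq:n}
32n\le e^{-4}(r/16)^{1-1/k}.
\end{equation}
It suffices to show that the cost is then at least $2n/25$, under the stated concessions.

\emph{Step 1: choosing well-separated densities.} Take $(p_l)$ in $\M_{L'}$ and $\pi$ from Lemma \ref{lem:dual}.iii, and set
\[
q=(m/S)\mu_0,\qquad v_l=(p_l/m)^4,\qquad\nu_l=v_l\,q.
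\]
Each $\nu_l$ is a probability measure, $\sum_l\pi_lv_l\equiv1$, and $\int v_l^{1/4}dq=1/S$. Consequently
\[
\nu_l(v_l\le r/16)\le(r/16)^{3/4}/S\le1/8.
\]
Draw $4n$ indices independently from $\pi$, and label the corresponding objects by $i=1,\dots,4n$. Let
\[
G_i=\Big\{v_i>r/16,\ \max_{j\ne i}v_j\le32n\Big\}.
\]
By independence, $\E\int\sum_{j\ne i}v_j\,d\nu_i=4n-1$. Markov's inequality therefore gives $\E\,\nu_i(G_i)\ge3/4$. Fix a realisation in which the average of the $\nu_i(G_i)$ is at least $3/4$. At least $2n$ of them are then at least $1/2$, and we relabel so that these include $i=1,\dots,2n$.

\emph{Step 2: constructing the potentials.} For $i\le2n$, define
\[
b_i=\Big(\log v_i-\max_{j\ne i}\log v_j-1\Big)_+,\qquad U_i=\Big\{v_i>\max_{j\ne i}v_j\Big\}.
\]
The sets $U_i$ are disjoint, and $b_i$ vanishes in a neighbourhood of each point outside $U_i$. Since $\log(v_i/v_j)=4\log(p_i/p_j)$, the function $b_i$ is $8L'$-Lipschitz. Put
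\[
g_0=-\log m,\qquad g_i=g_0-kb_i,\qquad f=\sum_{i=1}^{2n}(-1)^i(b_i\wedge1).
\]
The potentials are $L$-Lipschitz. Also $|f|\le1$, and $f$ has Lipschitz constant at most $16L'\le L$.

The posterior for $g_i$ is $\mu_i\propto e^{kb_i}q$. On $G_i$ we have $e^{b_i}\ge v_i/(32en)$, so by \eqref{eq:n},
\[
\int e^{kb_i}dq\ge(32en)^{-k}(r/16)^{k-1}\nu_i(G_i)\ge\tfrac12e^{3k}.
\]
It follows that $\mu_i(b_i<1)\le2e^{-2k}<0.04$, and hence
\begin{equation}\label{eq:sign}
(-1)^i\,\E_{\mu_i}[f]>0.9.
\end{equation}
To obtain bounded potentials, truncate $g_0$ and $b_i$ to $[-A,A]$ in their definition. By dominated convergence, \eqref{eq:sign} persists for large $A$.

\emph{Step 3: reduction to search.} Consider an algorithm with mean square error at most $1/16$ and cost $c_*$. On input $g_i$, Markov's inequality and \eqref{eq:sign} show that, with probability at least $0.7$, it stops within $5c_*$ evaluations and returns a number of sign $(-1)^i$.

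Now run it on input $g_0$ with the same randomness. Let $a_i$ be the probability that one of its first $\lfloor5c_*\rfloor$ evaluation points lies in $U_i$, so that $\sum_ia_i\le5c_*$. Let $s_{+1}$ and $s_{-1}$ be the probabilities of a positive and of a negative output. The runs on $g_0$ and $g_i$ coincide until a point of $U_i$ is evaluated. Therefore $0.7\le a_i+s_{(-1)^i}$. Averaging over $i\le2n$ gives $0.7\le5c_*/(2n)+1/2$, that is, $c_*\ge2n/25$.
\end{proof}

\subsection{Proofs of the results in section \ref{sec:ban}}

Each $\varphi\in\X^*$ is represented on $\HH$ by an element $t_\varphi\in\HH$, in the sense that $\langle t_\varphi,z\rangle_\HH=\varphi(z)$ for $z\in\HH$. Let
\[
K_L=\{t_\varphi:\|\varphi\|_{\X^*}\le L\}=LK_1.
\]
This set is convex, symmetric and compact in $\HH$, and
\begin{equation}\label{eq:supp}
\max_{v\in K_L}\langle v,z\rangle_\HH=L\|z\|,\qquad z\in\HH.
\end{equation}
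For $t\in K_L$, choose $\varphi$ of norm at most $L$ with $t=t_\varphi$, and set $\Lambda_t=\varphi-|t|^2/2$. By the Cameron--Martin theorem, $e^{\Lambda_t}$ is the density of the law of $B+t$, where $B\sim\mu_0$. It belongs to $\M_L$.

We use the duality theorem of Artstein, Milman and Szarek \cite[Theorem 1]{AMS}, in the form for operators on a Hilbert space given there. Applied to the embedding $\HH\to\X$, it gives universal constants $\alpha,\beta\ge1$ such that, for all $\varepsilon>0$,
\[
\ent(K_1,|\cdot|,\alpha\varepsilon)\le\beta\ent(\HH_1,\|\cdot\|,\varepsilon),\qquad
\ent(\HH_1,\|\cdot\|,\alpha\varepsilon)\le\beta\ent(K_1,|\cdot|,\varepsilon).
\]
Consequently the quantity $\En^*(L)=\inf_{r>0}\{\ent(K_L,|\cdot|,r)+r^2\}$ satisfies
\begin{equation}\label{eq:ams}
c\,\En(L)\le\En^*(L)\le C\,\En(L).
\end{equation}

The main step is the following lemma. It shows that a mixture which covers the \emph{linear} potentials covers all Lipschitz ones.

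\begin{lem}\label{lem:net}
Let $T\subset K_L$ be finite. Suppose that for each $v\in K_L$ there is $t\in T$ with $L\|v-t\|\le\eta$. Put $Q=|T|^{-1}\sum_{t\in T}e^{\Lambda_t}$. Then, for every $p\in\M_L$,
\[
\log\int p^4Q^{-3}d\mu_0\le8\log|T|+40\eta.
\]
\end{lem}

\begin{proof}
Write $h=\log p$, $F=h-\log Q$ and $I=\int p^4Q^{-3}d\mu_0$. The probability measure $\nu=I^{-1}p^4Q^{-3}\mu_0$ has a $7L$-Lipschitz log-density, and $\int e^{-4F}d\nu=1/I$. Jensen's inequality and Lemma \ref{lem:fol} give
\begin{equation}\label{eq:jen}
\log I\le4\int F\,d\nu\le4\,\E\sup_{u\in K_{7L}}F(B+u),\qquad B\sim\mu_0.
\end{equation}

Fix $u\in K_{7L}$. Let $v$ be the point of $K_L$ nearest to $u$ in $\HH$, and choose $t\in T$ with $L\|v-t\|\le\eta$. The point $v$ maximises $\langle\cdot,u-v\rangle_\HH$ over $K_L$. So \eqref{eq:supp} gives $L\|u-v\|=\langle v,u-v\rangle_\HH$. Since $t\in K_L$ and $u-v\in K_{8L}$, two further applications of \eqref{eq:supp} give
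\begin{align*}
L\|u-t\|-\langle t,u-t\rangle_\HH
&\le L\|u-v\|-\langle t,u-v\rangle_\HH+2\eta\\
&=\langle v-t,u-v\rangle_\HH+2\eta\le10\eta.
\end{align*}
Now $\log Q\ge\Lambda_t-\log|T|$, the function $h$ is $L$-Lipschitz, and $\Lambda_t(B+u)-\Lambda_t(B+t)=\langle t,u-t\rangle_\HH$. Hence
\[
F(B+u)\le(h-\Lambda_t)(B+u)+\log|T|\le(h-\Lambda_t)(B+t)+10\eta+\log|T|.
\]
For each fixed $t$ we have $\E\exp\{(h-\Lambda_t)(B+t)\}=\int e^hd\mu_0=1$. By Jensen's inequality, therefore, $\E\max_{t\in T}(h-\Lambda_t)(B+t)\le\log|T|$. Substituting in \eqref{eq:jen} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ban}]
Let $r,\varepsilon>0$. Cover $K_L$ optimally by $\HH$-balls of radius $r$, and cover each of these optimally by $\X$-balls of radius $r\varepsilon$. Form $T$ by picking a point of $K_L$ from each $\X$-ball that meets $K_L$. Then
\[
\log|T|\le\ent(K_L,|\cdot|,r)+\ent(\HH_1,\|\cdot\|,\varepsilon),
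\]
and Lemma \ref{lem:net} applies with $\eta=2Lr\varepsilon\le r^2+L^2\varepsilon^2$. Optimising over $r$ and $\varepsilon$, we find a mixture $Q$ for which the supremum in \eqref{eq:R} is at most $2\exp\{14(\En(L)+\En^*(L))\}$. The upper bound follows from Lemma \ref{lem:is} and \eqref{eq:ams}.

For the lower bound we may assume $\En^*(L)>0$. Put $r^2=\En^*(L)/2$, so that $\ent(K_L,|\cdot|,r)\ge r^2$. Then $K_L$ contains $s=\lfloor e^{r^2/8}\rfloor$ points at mutual $\HH$-distance at least $r$. For two such points $t\ne t'$, the variable $(\Lambda_t-\Lambda_{t'})(B+t)$ has law $\mathcal N(|t-t'|^2/2,|t-t'|^2)$. It is therefore non-positive with probability at most $\frac12e^{-r^2/8}$.

Hence each density $e^{\Lambda_t}$ gives mass at least $\frac12$ to the set $\{\Lambda_t>\max_{t'\ne t}\Lambda_{t'}\}$, and these sets are disjoint. By Lemma \ref{lem:dual},
\[
R(L)\ge s/3\ge\tfrac16e^{\En^*(L)/16}.
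\]
We apply this at $L/17$, and conclude using Theorem \ref{thm:gen} with $k=2$, \eqref{eq:ams} and the inequality $\En(L/17)\ge\En(L)/17^2$.
\end{proof}

\subsection{Proofs of the results in section \ref{sec:hil}}

Comparing coordinates shows that $q_\tau$ has density
\[
Q_\tau(x)=\det(I+\C/\tau)^{-1/2}\exp\big(\tfrac12\langle x,(\C+\tau)^{-1}x\rangle\big)
\]
with respect to $\mu_0$. We write $\xi_j=\langle x,e_j\rangle/\sqrt{\lambda_j}$ and $z_g=\int e^{-g}d\mu_0$.

\begin{proof}[Proof of Proposition \ref{prop:hil}]
For $p\in\M_L$, integrate the inequality $p(y)\ge p(x)e^{-L\|x-y\|}$ in $y$. This gives
\[
p(x)\le p^*(x):=\Big(\int e^{-L\|x-y\|}\mu_0(dy)\Big)^{-1}.
\]
(The function $p^*$ is the envelope of the class, as in Shtarkov's construction \cite{Sht}.) We have $L\|x-y\|\le\tau L^2/2+\|x-y\|^2/(2\tau)$, and
\[
\int e^{-\|x-y\|^2/(2\tau)}\mu_0(dy)=\det(I+\C/\tau)^{-1/2}\exp\big(-\tfrac12\langle x,(\C+\tau)^{-1}x\rangle\big).
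\]
Thus, at every point of $\X$,
\begin{equation}\label{eq:env}
p\le p^*\le MQ_\tau.
\end{equation}
This proves both upper bounds.

For the lower bound, first consider the standard normal prior on $\R$, with Lipschitz constant $\ell\ge1$. For $|y|\le\ell/2$ let $p_y(\xi)\propto e^{-\ell|\xi-y|}$. Under the corresponding posterior, $z=\xi-y$ has Lebesgue density proportional to $\exp(-\ell|z|-yz-z^2/2)$. The integral of this function is at least $2e^{-2}/\ell$ over $|z|\le1/\ell$, and at most $4e^{-7/2}/\ell$ over $|z|>7/\ell$. So $|z|\le7/\ell$ with probability at least $\frac12$.

Take values of $y$ spaced $15/\ell$ apart. By Lemma \ref{lem:dual}.ii, we obtain a family with $S^{4/3}\ge\ell^2/45$. For $\ell<1$ the constant density satisfies the same bound.

Now use such a family in each coordinate $\xi_j$, $j\le J$, with $\ell_j^2=L^2\lambda_j/J$. Since $\sum_j\ell_j^2/\lambda_j=L^2$, the product densities lie in $\M_L$. With product weights, $S$ is the product of its one-dimensional values. Lemma \ref{lem:dual}.i completes the proof.
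\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
We combine Theorem \ref{thm:gen} with Proposition \ref{prop:hil}. Constants in this proof may depend on $(\lambda_j)$.

i. Since $\int_0^\infty\log(1+s^{-2a})ds<\infty$, we have $\log\det(I+\C/\tau)\le C\tau^{-1/(2a)}$. Hence $\log M\le CL^{2/(2a+1)}$. For $J=\lfloor cL^{2/(2a+1)}\rfloor$ with $c$ small, each factor in the lower bound for $R(L)$ is at least $e$. So $\log M\ge\log R(L)\ge J$. Now take $k=2$.

ii. Put $u=2\log L$ and $J=\lfloor(u/\kappa)^{1/b}\rfloor$. Since $\log J=o(u)$,
\[
\log R(L)\ge Ju-(1+o(1))\frac{\kappa J^{b+1}}{b+1}-J\log(45J)\sim\frac b{b+1}Ju.
\]
For the upper bound take $\tau=L^{-2}$, so that $\log M=\frac12+\sum_j\log(1+e^u\lambda_j)$. The terms with $j>2J$ contribute $O(1)$. The others contribute
\[
\sum_{j\le2J}(u-\kappa j^b)_++o(Ju)\sim\frac b{b+1}Ju.
\]
This asymptotic expression is unchanged when $L$ is divided by a constant. So we may let $L\to\infty$ in Theorem \ref{thm:gen}, and then let $k\to\infty$.

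iii. Argue as in ii, with $J=d$ and $\tau=L^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We compute a guaranteed upper bound on $F=-g-\log Q_\tau$, and then use rejection sampling. Let $J$ be the number of eigenvalues exceeding $\tau$. Let $T$ be a maximal $\tau L$-separated subset of the ellipsoid $\{\Pi_J\C v:\|v\|\le L\}$, so that $T=\{0\}$ if $J=0$. The ellipsoid contains the ball of radius $\tau L$ in $\X_J$. A volume comparison gives $|T|\le\prod_{j\le J}(3\lambda_j/\tau)\le M^2$.

Given $x\in\X$, let $x'$ minimise the strongly convex function $y\mapsto L\|x-y\|+\log Q_\tau(y)$. Then $F(x)\le F(x')$. The optimality condition gives $x'=(\C+\tau)v$ with $\|v\|\le L$. Since $\|x'-\Pi_J\C v\|\le2\tau L$, there is $t\in T$ with $\|x'-t\|\le3\tau L$. Expanding $\log Q_\tau$ about $x'$, we find
\[
F(x')-F(t)\le L\|t-x'\|+\langle v,t-x'\rangle+\frac{\|t-x'\|^2}{2\tau}\le11\tau L^2.
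\]
So $F\le\bar F:=\max_TF+11\tau L^2$ everywhere.

Propose from $q_\tau$ and accept with probability $e^{F-\bar F}$. The accepted point has law $\mu$. By \eqref{eq:env} we have $\max_Te^F\le Mz_g$. The acceptance rate is therefore $z_ge^{-\bar F}\ge M^{-1}e^{-11\tau L^2}\ge M^{-23}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:once}]
Fix $\delta\in(0,\frac12]$ and write $p=e^{-g}/z_g$. We learn a proposal $Q$ for which $\int p^2/Q\,d\mu_0$ is close to one. Lemma \ref{lem:her} provides only a fixed relative accuracy at an affordable price, so we apply it repeatedly, each time relative to the current proposal.

Let $\mathcal S$ be the set of functions $s\ge0$ with $\int s\,d\mu_0\le1$ and $s(x)\le e^{L\|x-y\|}s(y)$ for all $x,y$. It is convex, and it contains $A_0=p^*/\int p^*d\mu_0$. By \eqref{eq:env}, every $s\in\mathcal S$ satisfies $s\le MA_0$.

For $A\in\mathcal S$ bounded below by a positive multiple of $A_0$, define the Hilbert norm $\|u\|_A^2=\int u^2/A\,d\mu_0$. By the Arzel\`a--Ascoli theorem and dominated convergence, $\mathcal S$ is compact in this norm. The nearest-point projection onto $\mathcal S$ is therefore well defined and $1$-Lipschitz.

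\emph{Step 1: normalisation.} Let $\hat z$ be $1+\delta/2$ times the mean of $e^{-g}/Q_\tau$ over $\lceil9M^2/\delta^4\rceil$ draws from $q_\tau$. Each term has mean $z_g$ and variance at most $Mz_g^2$. By Chebyshev's inequality, the event
\[
G=\{z_g\le\hat z\le(1+\delta)z_g\}
\]
has probability at least $1-\delta^2/M$. Put $s=e^{-g}/\hat z$. On $G$ we have $s\in\mathcal S$ and $p\le(1+\delta)s$.

\emph{Step 2: iteration.} Suppose that $A_k\in\mathcal S$ has been constructed, with $A_k\ge\delta^kA_0$. The function $\psi=s/\sqrt{A_k}$ has a $\frac32L$-Lipschitz logarithm, and each of its values costs one evaluation. Apply Lemma \ref{lem:her} with $\gamma=\delta^{3/2}$ to obtain an approximation $\phi$ of $\psi$. Let $\hat s$ be the projection of $\phi\sqrt{A_k}$ onto $\mathcal S$ in the norm $\|\cdot\|_{A_k}$, and set
\[
A_{k+1}=\delta A_k+(1-\delta)\hat s.
\]
Condition on a value of $\hat z$ for which $G$ holds. Since $s\in\mathcal S$, we have $\|\hat s-s\|_{A_k}\le\|\phi-\psi\|_{L^2(\mu_0)}$. Using $A_{k+1}\ge(1-\delta)\hat s$ and $A_{k+1}\ge\delta A_k$, we obtain
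\[
\|s\|_{A_{k+1}}\le\|\hat s\|_{A_{k+1}}+\|s-\hat s\|_{A_{k+1}}\le(1-\delta)^{-1/2}+\delta^{-1/2}\|\phi-\psi\|_{L^2(\mu_0)}.
\]
Let $x_k^2$ be the conditional expectation of $\|s\|_{A_k}^2=\|\psi\|_{L^2(\mu_0)}^2$ given $\hat z$. Lemma \ref{lem:her} and Minkowski's inequality give
\[
x_{k+1}\le(1-\delta)^{-1/2}+\delta x_k,\qquad x_0\le\sqrt M.
\]
After $k_*=\lceil\log_2(2M)\rceil$ rounds, $x_{k_*}\le(1-\delta)^{-3/2}+\delta\le1+C\delta$.

\emph{Step 3: estimation.} Let $Q=(1-\delta)A_{k_*}+\delta'A_0$, where $\delta'\ge\delta$ makes $Q$ a probability density, and let $q=Q\mu_0$. Whether or not $G$ holds, the weight $W=p/Q$ is at most $M/\delta$. Hence $V=\int W^2dq\ge1$ satisfies
\[
\E V\le\frac{(1+\delta)^2}{1-\delta}(1+C\delta)^2+\frac M\delta\cdot\frac{\delta^2}M\le1+C\delta.
\]
In the notation of Lemma \ref{lem:is},
\[
\sigma^2=\var_\mu(f)+\int W(W-1)\bar f^2dq\le\var_\mu(f)+4\sqrt{V(V-1)}.
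\]
By the Cauchy--Schwarz inequality, $\E\sigma^2\le\var_\mu(f)+C\sqrt\delta$.

Steps 1 and 2 use at most $(2M)^{C(\delta)}$ evaluations. Suppose that $n$ exceeds a sufficiently large power of $2M$, depending only on $\delta$. Then these steps use at most $\delta n$ evaluations, and
\[
n'=\lfloor(1-\delta)n/(1+3\delta)\rfloor\ge M^2/\delta^4.
\]
Run Algorithm \ref{alg:is} with parameters $q,n',\delta$. The total cost is at most $n$.

Apply Lemma \ref{lem:is} conditionally on $Q$, with $r=M/\delta$. It shows that $Z$ is unbiased whatever the outcome of the learning stage, and that
\[
\sqrt{n'}\,\|Z-\E_\mu[f]\|_2\le(\E\sigma^2)^{1/2}+C\sqrt\delta.
\]
Since $n/n'\le1+C\delta$ and $\var_\mu(f)\le1$, we conclude that $n\var(Z)\le\var_\mu(f)+C\sqrt\delta$. It remains to choose $\delta$ with $C\sqrt\delta\le\eta$.
\end{proof}

\subsection{Proofs of the results in sections \ref{sec:fin} and \ref{sec:pcn}}

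\begin{proof}[Proof of Theorem \ref{thm:fin}]
The lower bound follows from the last assertion of Theorem \ref{thm:gen}, together with the bound on $R(L)$ in the proof of Theorem \ref{thm:rates}.i. We turn to the upper bound, allowing constants to depend on $(\lambda_j)$, $\theta$ and $\beta$.

Let $\mu^j$ be the posterior on $\X_j$ obtained from the projected prior and the restriction of $g$. Then $Y^{(j)}$ is a self-normalised importance sampling estimate of $\E_{\mu^j}[f]$. By Proposition \ref{prop:hil}, applied in $\X_j$, its normalised weight function is at most $M$.

For $i\ge1$, write $\Delta_i=D_i+\Delta_i'$, where $D_i=Y^{(j_i)}-Y^{(j_{i-1})}$ is computed on the whole sample. The term $\Delta_i'$ is an antithetic difference in the fixed dimension $j_{i-1}$. So $\|\Delta_i'\|_2\le C2^{-i}$ by Lemma \ref{lem:is}.

To bound $D_i$, put $V_l=(\Pi_{j_i}-\Pi_{j_{i-1}})X_l$ and $u=L\max_l\|V_l\|$. Between the two dimensions, the values of $f$ change by at most $u$. Since $1/\tau\le L^2$, the log-weights change by at most $u+u^2/2$. When the log-weights are interpolated linearly, the derivative of the weighted mean is the weighted covariance of $f$ with their increment. Hence
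\[
|D_i|\le\min\{2,\ 2u+u^2/2\}\le3u.
\]
Let $t=\E\|V_1\|^2$. Then
\[
t\le CL^2j_{i-1}^{1-2a}\le C4^{-i}n^{-2}L^{-2}.
\]
By convexity, $\E\exp(\|V_1\|^2/(4t))\le\E e^{\xi^2/4}=\sqrt2$, where $\xi\sim\mathcal N(0,1)$. Therefore $\E\max_l\|V_l\|^2\le4t\log(2^{i+1}n)$. Altogether $\|\Delta_i\|_2\le C\sqrt{i+1}\,2^{-i}$, and this also holds for $i=0$. Since $\beta<2$,
\[
\|Z\|_2\le\sum_i2^{\beta i/2}\|\Delta_i\|_2\le C.
\]

The series $\E Z=\sum_i\E\Delta_i$ telescopes. By \eqref{eq:lin} its sum is $\lim_j\E_{\mu^j}[f]$, which equals $\E_\mu[f]$ by dominated convergence.

Finally, computing $\Delta_i$ takes time at most
\[
C2^inj_i^\theta\le Cn^2L^2\,2^{i(1+2\theta/(2a-1))}.
\]
By the choice of $\beta$, the expected time is at most $Cn^2L^2\le\exp(CL^{2/(2a+1)})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pcn}]
Put $\ell=L\sqrt{\lambda_1}$. Changing the sign of $e_1$ if necessary, assume $\xi_1(x_0)\le0$. Let
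\[
u=(\xi_1-\ell/4)_+,\qquad g=-\ell\,(u\wedge2\ell),\qquad f=u\wedge1.
\]
Both $f$ and $g$ are bounded and $L$-Lipschitz. The integral of $e^{-g}$ with respect to $\mu_0$ is at most $e^\ell$ over $\{f<1\}$, and at least $0.49\,e^{\ell^2/4}$ over $\{\ell\le\xi_1\le2\ell\}$. As $\ell\ge6$, this gives $\E_\mu[f]\ge0.8$. An estimator with mean square error at most $1/16$ must therefore be non-zero with probability at least $\frac12$. For this, some chain must visit $\{u>0\}$.

Until a chain first proposes a point of $\{u>0\}$, it accepts every proposal. Up to and including that proposal, its first coordinate follows an autoregression whose marginals are normal, with mean at most $0$ and variance at most $1$. So a chain of length $k$ visits $\{u>0\}$ with probability at most $ke^{-\ell^2/32}$. A union bound over the chains, conditionally on their number and parameters, completes the proof.
\end{proof}

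\section{Appendix}\label{sec:app}

\subsection{Lipschitz tilts are bounded shifts of the prior}

The following lemma is a consequence of F\"ollmer's construction \cite{Fol}; compare \cite{Eld}. The setting is that of section \ref{sec:ban}, and $K_L$ is the set in \eqref{eq:supp}.

\begin{lem}\label{lem:fol}
Let $\nu\propto e^H\mu_0$, where $H$ is $L$-Lipschitz, and let $B\sim\mu_0$. Then, for every Lipschitz $F$,
\[
\int F\,d\nu\le\E\sup_{u\in K_L}F(B+u).
\]
\end{lem}

\begin{proof}
Let $(h_j)$ be an orthonormal basis of $\HH$, and let $P_n$ be the orthogonal projection onto $E_n=\mathrm{span}\{h_1,\dots,h_n\}$. We may realise $B$ as the almost sure limit in $\X$ of $B_n=\sum_{j\le n}\zeta_jh_j$, with $\zeta_j$ independent standard normal variables. By Fernique's theorem, $\sup_n\|B_n\|$ has exponential moments of all orders.

Let $W$ be a standard Brownian motion in $(E_n,|\cdot|)$, and put $\Phi(t,x)=\E e^{H(x+W_{1-t})}$. For $t<1$, the function $\log\Phi(t,\cdot)$ is smooth, and it is $L$-Lipschitz for $\|\cdot\|$. Its gradient $v(t,x)$ therefore satisfies $\langle v,z\rangle_\HH\le L\|z\|$ for $z\in E_n$. By the Hahn--Banach theorem, $v(t,x)\in P_nK_L$.

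It\^o's formula gives $d\Phi(t,W_t)=\Phi(t,W_t)\langle v(t,W_t),dW_t\rangle_\HH$. By Girsanov's theorem, $W_t-\int_0^tv(s,W_s)ds$ is a Brownian motion under the measure with density $e^{H(W_1)}/\Phi(0,0)$. Under that measure, $W_1$ is thus a copy of $B_n$ plus an element of the compact convex set $P_nK_L$. Hence
\[
\frac{\E[F(B_n)e^{H(B_n)}]}{\E e^{H(B_n)}}\le\E\sup_{u\in K_L}F(B_n+P_nu).
\]
As $n\to\infty$, we have $P_nu\to u$ uniformly on the compact set $K_L$. Dominated convergence gives the claim.
\end{proof}

\subsection{Recovering a log-Lipschitz function}

The setting is that of section \ref{sec:hil}. Hermite approximation of Lipschitz maps is studied in \cite{AGM}, and the sampling density below is taken from \cite{WW}.

\begin{lem}\label{lem:her}
Let $\gamma\in(0,1)$, and let $\log\psi$ be $\frac32L$-Lipschitz. From at most $\lceil2\gamma^{-2}M^{9/\gamma^2}\rceil$ values of $\psi$ one can construct a random polynomial $\phi$ with
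\[
\E\|\phi-\psi\|_{L^2(\mu_0)}^2\le\gamma^2\|\psi\|_{L^2(\mu_0)}^2.
\]
\end{lem}

\begin{proof}
The construction is linear in $\psi$, so we may assume $\|\psi\|_{L^2(\mu_0)}=1$. Expand $\psi=\sum_\alpha c_\alpha H_\alpha$ in the orthonormal Hermite polynomials of the coordinates $\xi_j$, indexed by finitely supported multi-indices. Put $\omega(\alpha)=\sum_j\alpha_j/\lambda_j$.

Let $\partial_j$ denote the derivative in direction $e_j$. Gaussian integration by parts gives $\int(\partial_j\psi)^2d\mu_0=\sum_\alpha c_\alpha^2\alpha_j/\lambda_j$. Rademacher's theorem in the first $J$ coordinates gives $\sum_{j\le J}(\partial_j\psi)^2\le\frac94L^2\psi^2$ almost everywhere. Letting $J\to\infty$, we obtain
\[
\sum_\alpha c_\alpha^2\,\omega(\alpha)\le\tfrac94L^2.
\]
Put $\omega_0=9L^2/(2\gamma^2)$ and $\mathcal A=\{\alpha:\omega(\alpha)\le\omega_0\}$. Then $\sum_{\alpha\notin\mathcal A}c_\alpha^2\le\gamma^2/2$. Using $(1-e^{-u})^{-1}\le1+1/u$, we also have
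\[
|\mathcal A|\le\sum_\alpha e^{\tau(\omega_0-\omega(\alpha))}=e^{\tau\omega_0}\prod_j\big(1-e^{-\tau/\lambda_j}\big)^{-1}\le e^{\tau\omega_0}\det(I+\C/\tau)\le M^{9/\gamma^2}.
\]

Draw $s=\lceil2|\mathcal A|/\gamma^2\rceil$ independent points from the density $\chi=|\mathcal A|^{-1}\sum_{\alpha\in\mathcal A}H_\alpha^2$. This density is positive, because $0\in\mathcal A$. Let $\hat c_\alpha$ be the sample mean of $\psi H_\alpha/\chi$. Then $\E\hat c_\alpha=c_\alpha$, and
\[
\sum_{\alpha\in\mathcal A}\var(\hat c_\alpha)\le\frac1s\int\frac{\psi^2}\chi\sum_{\alpha\in\mathcal A}H_\alpha^2\,d\mu_0=\frac{|\mathcal A|}s\le\frac{\gamma^2}2.
\]
The polynomial $\phi=\sum_{\alpha\in\mathcal A}\hat c_\alpha H_\alpha$ therefore has the required accuracy.
\end{proof}

\end{document}
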